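\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{teo}{Theorem}[section]
\newtheorem{coroll}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\title[Instant fattening by horizontal mean curvature flow]
{Instant fattening by horizontal mean curvature flow: an algebraic sphere in a Carnot group.}
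\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the generalized evolution by horizontal mean curvature flow given by the value function of Dirr, Dragoni and von Renesse. In a Carnot group of step three we construct a nonsingular algebraic hypersurface, homeomorphic to a sphere, whose evolution has nonempty interior at every small positive time. We give a $C^\infty$ example in a group of rank two and step four as well. In these groups, smooth closed hypersurfaces without characteristic points remain smooth for a short time.
\end{abstract}
\maketitle

\section{Introduction.}
The level set method of Chen, Giga and Goto (\cite{CGG}) and of Evans and Spruck (\cite{ES}) continues the mean curvature flow of a closed hypersurface of $\R^n$ through singularities. The evolving set may then acquire interior points. This is called \emph{fattening}. It can happen at once for a singular initial set, such as a figure eight in the plane. It can also happen for smooth surfaces (see Ilmanen and White, \cite{IW}), but only after a singularity has formed, since until then the generalized evolution agrees with the classical one (\cite{ES}).

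In a sub-Riemannian geometry the level set equation is singular also at the \emph{characteristic points} of a smooth hypersurface, where the horizontal space is tangent to it. Generalized evolutions were constructed by Capogna and Citti in Carnot groups (\cite{CC}) and by Dirr, Dragoni and von Renesse for H\"ormander vector fields (\cite{DDR}). Uniqueness was studied by Ferrari, Liu and Manfredi for axisymmetric surfaces in the Heisenberg group (\cite{FLM}), and by Baspinar and Citti in groups of step two and in the roto-translation group (\cite{BC}). Recently Bombardieri, Fogagnolo and Franceschi (\cite{BFF}) obtained non-fattening evolutions for two classes of mean convex sets in the Heisenberg group. They also showed that the horizontal mean curvature can become unbounded instantly near characteristic points, while the evolving sets remain surfaces.

We use the evolution of \cite{DDR}, which extends the Euclidean formulas of Buckdahn, Cardaliaguet and Quincampoix (\cite{BCQ}) and of Soner and Touzi (\cite{ST}). It is the zero level set $\Gamma(t)$ of the value function of a stochastic control problem. In \cite[Section 3]{DDR} characteristic points are compared with the Euclidean singularities responsible for fattening, and the analogy is regarded as a formal one. This suggests that the existence theorem of \cite{DDR} might be improved: for a smooth closed initial hypersurface, $\Gamma(t)$ should be a hypersurface, or at least a null set, for a short time.

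We show that no such improvement holds. On $\R^7$, with coordinates $x,y,z\in\R$ and $a,w\in\R^2$, the vector fields
\[
\partial_x,\qquad \partial_y+x\partial_z+x^2\partial_{w_1}+xy\,\partial_{w_2},\qquad \partial_{a_1},\qquad\partial_{a_2}
\]
generate a Carnot group of step three. For a large constant $\Lambda$, the equation
\[
\Lambda^2x^2+z^2+|w|^2=\langle a,w\rangle+\mu(2-\mu),\qquad \mu=\big(y^2+(|a|^2-1)^2\big)^2,
\]
defines a nonsingular hypersurface homeomorphic to a sphere. \emph{For all small $t>0$ its evolution $\Gamma(t)$ contains an open set of measure at least $ct^8$} (Theorem \ref{main}). The same proof gives a $C^\infty$ sphere which fattens instantly in the filiform group of dimension five, whose rank is two. As far as we know, these are the first examples of instant fattening of a smooth closed hypersurface under horizontal mean curvature flow. In the absence of characteristic points, on the other hand, $\Gamma(t)$ is smooth for a short time in both groups (Proposition \ref{regular}). The results concern the value function, which here is a continuous viscosity solution. We neither use nor prove uniqueness of viscosity solutions.

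The hypersurface above contains a circle of characteristic points along which its normal makes a full turn. Near this circle the variable $w$ is almost constant on horizontal paths. For fixed small $w\neq0$ the enclosed domain is a thin slab around $\{x=0\}$, with a hole near $a=-w/|w|$. Holes in a thin slab spread very fast, and so the interior of the domain withdraws from the whole circle at once. The slice $w=0$, however, has no hole. The closed domain contains a piece of the stationary horizontal leaf $\{x=z=0,\ w=0\}$, and this piece survives. So do the horizontal half-leaves attached to it, those attached to these in turn, and so on. Since the distribution is not integrable, they fill an open set.

The fast spreading of holes is a Euclidean idea, due to Brakke (\cite{Brakke}) and White (\cite{White}). We use a probabilistic version of it, in which conditioning on events of positive probability plays the part of the second player in the games of Kohn and Serfaty (\cite{KS}).

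The paper is organized as follows.

In Section 2 we describe the two groups and the two hypersurfaces.

In Section 3 we recall the level set equation and the control problem, and we collect the properties of the value function that we need.

In Section 4 we find an open set of points which can be steered almost surely into the closed domain, but into no compact subset of its interior.

In Section 5 we state and prove the main theorem.

In the Appendix we treat hypersurfaces without characteristic points.

\section{Two spheres in Carnot groups.}
\subsection{The groups.}
We identify a Carnot group $\G$ with $\R^n$, we fix an orthonormal basis $X_1,\dots,X_m$ of its first layer, and we write $\cX u=(X_1u,\dots,X_mu)$. A point of a smooth hypersurface is \emph{characteristic} if all the $X_i$ are tangent there. A hypersurface with no such point is \emph{regular}.

In both examples points are written as
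\[
q=(x,\zeta,z,w)\in\R\times\R^{m-1}\times\R\times\R^2,
\]
where $(x,\zeta)$ are the horizontal coordinates. The first component of $\zeta$ is called $y$.

\begin{ex}[Case A]
Let $m=4$, $\zeta=(y,a)\in\R\times\R^2$ and
\[
X_1=\partial_x,\quad X_2=\partial_y+x\partial_z+x^2\partial_{w_1}+xy\,\partial_{w_2},\quad X_3=\partial_{a_1},\quad X_4=\partial_{a_2}.
\]
Then $Z=[X_1,X_2]=\partial_z+2x\partial_{w_1}+y\partial_{w_2}$, $[X_1,Z]=2\partial_{w_1}$ and $[X_2,Z]=\partial_{w_2}$. The group is the product of $\R^2$ and the free Carnot group of rank two and step three.
\end{ex}

\begin{ex}[Case B]
Let $m=2$, $\zeta=y$ and
\[
X_1=\partial_x,\qquad X_2=\partial_y+x\partial_z+x^2\partial_{w_1}+x^3\partial_{w_2}.
\]
This is the filiform group of dimension five and step four.
\end{ex}

\begin{rem}\label{affine}
In suitable coordinates the $X_i$ have affine coefficients, so the Lipschitz assumptions of \cite{DDR} hold. In case A, replace $w$ by $(xz-w_1,\,yz-w_2)$. In case B, replace $(z,w)$ by
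\[
\Big(xy-z,\quad \tfrac12x^2y-xz+\tfrac12w_1,\quad \tfrac16x^3y-\tfrac12x^2z+\tfrac12xw_1-\tfrac16w_2\Big).
\]
\end{rem}

From now on $\G$ is one of these two groups.

\subsection{The hypersurfaces.}
We define a curve $\cC\subset\R^{m-1}$ and smooth maps $p:\R^{m-1}\to\R^2$ and $\mu:\R^{m-1}\to[0,\infty)$. In case A we set
\[
\cC=\{y=0,\ |a|=1\},\qquad p(\zeta)=a,\qquad \mu(\zeta)=\big(y^2+(|a|^2-1)^2\big)^2 .
\]
In case B we set $\cC=[-2\pi,0]$ and $p(y)=(\cos y,\sin y)$. We take any smooth $\mu\geq0$ which vanishes exactly on $\cC$, has nonzero derivative elsewhere, tends to $+\infty$ as $|y|\to\infty$ and satisfies $\mu(1)=1$.

In both cases $\cC$ has length $2\pi$, the map $p$ is $1$-Lipschitz, and $p(\cC)$ is the whole unit circle. We write $\rho=\dist(\zeta,\cC)$ and note that $\mu\le C\rho^4$ on bounded sets. For $\Lambda\geq1$ let
\begin{equation}\label{P}
P(q)=\Lambda^2x^2+z^2+|w|^2-\langle p(\zeta),w\rangle-\mu(\zeta)\big(2-\mu(\zeta)\big),
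\end{equation}
and let $K=\{P\le0\}$ and $\Sigma=\{P=0\}$.

\begin{lemma}\label{sphere}
The function $P$ tends to $+\infty$ at infinity, $0$ is a regular value of $P$, and $\Sigma$ is homeomorphic to a sphere. Moreover, with $C$ independent of $\Lambda$,
\begin{equation}\label{thin}
\Lambda^2x^2+|P|\ \le\ \langle p,w\rangle+2\mu\ \le\ C\big(|w|+\rho^4\big)\qquad\text{on }K .
\end{equation}
\end{lemma}

\begin{proof}
We have $P=|v|^2-Q(\zeta)$, where
\[
v=(\Lambda x,\,z,\,w-p/2)\in\R^4,\qquad Q=|p|^2/4+\mu(2-\mu),
\]
and $Q\to-\infty$ as $|\zeta|\to\infty$. In case B the set $\{Q\geq0\}$ is a compact interval, $Q>0$ in its interior, and $Q'\ne0$ at its ends. In case A, $Q$ is the product of a smooth positive function and $F(|a|^2)-y^2$, where
\[
F(s)=\big(1+\sqrt{1+s/4}\,\big)^{1/2}-(s-1)^2 .
\]
Here $F>0$ on $[0,2]$ and $F'<-1$ on $[2,\infty)$. So in both cases $\{Q\geq0\}$ is a topological closed ball, $Q>0$ in its interior, and $DQ\ne0$ on its boundary. It follows that $DP\neq0$ on $\Sigma=\{|v|^2=Q(\zeta)\}$ and that $\Sigma$ is homeomorphic to a sphere.

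The first inequality in \eqref{thin} follows from \eqref{P}. The second holds because $K$ is contained in the compact set corresponding to $\Lambda=1$.
\end{proof}

The points $(0,\zeta,0,0)$ with $\zeta\in\cC$ lie on $\Sigma$. There $dP=-\langle p,dw\rangle$, so they are characteristic.

\section{Generalized evolution and the value function.}
\subsection{The stochastic control problem.}
The level set equation is
\begin{equation}\label{LS}
u_t=\sum_{i,j=1}^m\Big(\delta_{ij}-\frac{X_iu\,X_ju}{|\cX u|^2}\Big)X_iX_ju .
\end{equation}
Viscosity solutions are understood as in \cite[Definition 3.2]{DDR}. Where the horizontal gradient of a test function vanishes, the right-hand side is replaced by its upper semicontinuous envelope for subsolutions and by its lower one for supersolutions.

An \emph{admissible control} consists of a filtered probability space, an $m$-dimensional $(\cF_s)$-Brownian motion $B$, and a predictable process $\nu$ of symmetric matrices with
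\[
0\le\nu\le I,\qquad \tr(I-\nu^2)=1 .
\]
The \emph{controlled path} from $q$ solves the Stratonovich equation
\begin{equation}\label{SDE}
d\xi=\sum_{i=1}^mX_i(\xi)\circ dM^i,\qquad dM=\sqrt2\,\nu\,dB,\qquad \xi(0)=q .
\end{equation}
We denote its coordinates by $x(s),\zeta(s),z(s),w(s)$, so that $d(x,\zeta)=dM$. For smooth $\varphi$, It\^o's formula reads
\begin{equation}\label{ito}
d\varphi(\xi)=\sqrt2\,\langle\nu\,\cX\varphi,dB\rangle+\sum_{i,j}(\nu^2)_{ij}X_iX_j\varphi\,ds .
\end{equation}

\begin{defi}\label{evolution}
A \emph{defining function} of a smooth compact domain is a Lipschitz function $g$ which is negative in the interior of the domain, positive outside the domain, and constant outside a compact set. The \emph{value function} and the \emph{generalized evolution} of the boundary are
\begin{equation}\label{value}
u(t,q)=\inf_\nu\ \esssup\, g(\xi(t)),\qquad \Gamma(t)=\{q\in\G\,|\,u(t,q)=0\},
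\end{equation}
where the infimum is over all admissible controls.
\end{defi}

The function $V$ of \cite{DDR} is $V(t,\cdot)=u(T-t,\cdot)$. By Remark \ref{affine} the following result applies.

\begin{teo}[\cite{DDR}, Theorem 5.1 and Lemma 4.4]\label{ddr}
For every defining function $g$, the upper and lower semicontinuous envelopes of $u$ are respectively a viscosity subsolution and supersolution of \eqref{LS}. Moreover $u(t,\cdot)$ is continuous for every $t$.
\end{teo}

\subsection{Properties of the value function.}
If $\varphi$ is smooth and constant outside a compact set, we let $C_\varphi$ be a bound for the absolute value of the drift in \eqref{ito}, valid for all controls.

\begin{lemma}\label{park}
Let $\varphi$ be as above and let $T,\delta>0$. A control given up to a stopping time $S\le T$ can be continued so that, almost surely,
\[
\varphi(\xi(T))\le\varphi(\xi(S))+C_\varphi(T-S)+\delta .
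\]
\end{lemma}

\begin{proof}
For $\varepsilon>0$ the feedback
\[
\nu_\varepsilon=\Big(I-\frac{\cX\varphi\otimes\cX\varphi+\varepsilon^2I/m}{|\cX\varphi|^2+\varepsilon^2}\Big)^{1/2}
\]
is admissible, smooth, and constant outside a compact set. It satisfies $|\nu_\varepsilon\cX\varphi|\le\varepsilon$. After time $S$ we proceed in stages $j=1,2,\dots$ In stage $j$ we use $\nu_\varepsilon$ with $\varepsilon=4^{-j}$, until the martingale part of $\varphi(\xi)$ has increased by $2^{-j}\delta$. By Doob's inequality, stage $j$ is completed by time $T$ with probability at most $2T4^{-j}\delta^{-2}$. So almost surely finitely many stages cover $[S,T]$. The total increase of the martingale part is at most $\delta$.
\end{proof}

\begin{coroll}\label{cont}
The value function is a continuous viscosity solution of \eqref{LS} with $u(0,\cdot)=g$. If $g$ is smooth, then $|u(t+h,\cdot)-u(t,\cdot)|\le C_gh$ for $t,h\geq0$.
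\end{coroll}

\begin{proof}
Let $g$ be smooth and constant outside a compact set. Lemma \ref{park} gives $u(t+h,\cdot)\le u(t,\cdot)+C_gh$. The opposite estimate follows from $g(\xi(t))\le\dE[g(\xi(t+h))|\cF_t]+C_gh$. By uniform approximation, for any defining function $u$ is continuous in $t$, uniformly in $q$. We conclude by Theorem \ref{ddr}.
\end{proof}

Regular hypersurfaces behave as in the Euclidean case. The next statement is proved in the Appendix by classical methods and is not needed for the main theorem.

\begin{prop}\label{regular}
Let $g$ be a smooth defining function with $\cX g\ne0$ on $\{g=0\}$. Then, for small $t$, the sets $\Gamma(t)$ form a smooth family of regular hypersurfaces moving by horizontal mean curvature.
\end{prop}

\section{Controlled paths ending in $K$.}
\subsection{Steering along polygons.}
In this subsection $\Lambda\geq1$ is arbitrary. Let $f$ be a continuous piecewise affine function vanishing on $(-\infty,0]$. The horizontal lift of its graph $x=f(y)$ has coordinates $(x,z,w)=E_f(y)$, where
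\[
E_f(y)=\Big(f(y),\ \int_0^yf\,ds,\ \int_0^yf^2\,ds,\ \int_0^yk_f\,ds\Big),
\]
with $k_f(s)=sf(s)$ in case A and $k_f(s)=f(s)^3$ in case B. Let $\cP$ be the set of continuous piecewise affine functions on $(-\infty,1]$ which vanish on $(-\infty,1/2]$.

\begin{lemma}\label{open}
The set $\{E_f(1)\,|\,f\in\cP,\ |f'|\le1\}$ contains a nonempty open set $O\subset\R^4$.
\end{lemma}

\begin{proof}
Choose $f\in\cP$ with $|f'|\le1/2$ which is not affine on $[1/2,1]$. The derivative of $E_f(1)$ in the direction $\phi\in\cP$ is
\[
\Big(\phi(1),\ \int_0^1\phi\,ds,\ 2\int_0^1f\phi\,ds,\ \int_0^1\psi\phi\,ds\Big),
\]
with $\psi(s)=s$ in case A and $\psi=3f^2$ in case B. The functions $1,f,\psi$ are linearly independent on $(1/2,1)$, so these four functionals are linearly independent on $\cP$. The derivative is therefore invertible on some four-dimensional subspace of $\cP$, and the inverse function theorem applies.
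\end{proof}

Set $\kappa=1/(20\Lambda)$. For $0<\beta<1$ define a slope $\lambda=\lambda(\beta)$ and a matrix $D_\beta$ by
\[
\begin{aligned}
\lambda&=\kappa\beta,& D_\beta&=\diag\big(\lambda\beta,\ \lambda\beta^2,\ \lambda^2\beta^3,\ \lambda\beta^3\big)&&\text{in case A},\\
\lambda&=\kappa\,\mu(\beta/2),& D_\beta&=\diag\big(\lambda\beta,\ \lambda\beta^2,\ \lambda^2\beta^3,\ \lambda^3\beta^4\big)&&\text{in case B}.
\end{aligned}
\]
For $f\in\cP$ the function $\tilde f(y)=\lambda\beta f(y/\beta)$ satisfies $E_{\tilde f}(\beta)=D_\beta E_f(1)$. We consider the open set
\begin{equation}\label{Omega}
\Omega=\big\{q\in\G\ \big|\ 0<y<1,\ \ \mu(\zeta)<1,\ \ (x,z,w)\in D_yO\big\}.
\end{equation}

\begin{prop}\label{reach}
There is $t_1>0$ such that, for every $q\in\Omega$ and $T\le t_1$, some controlled path from $q$ satisfies $\xi(T)\in K$ almost surely. Moreover $|w|\le4\kappa\mu$ on $\Omega$.
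\end{prop}

\begin{proof}
Let $\beta$ be the $y$-coordinate of $q$. Then $(x,z,w)=E_f(\beta)$ for a piecewise affine $f$ which vanishes on $(-\infty,\beta/2]$ and satisfies $|f'|\le\lambda=\lambda(\beta)$. Choose $\beta/2=y_1<\dots<y_{N+1}=\beta$ such that $f$ has constant slope $c_j$ on $[y_j,y_{j+1}]$. Let $f_j$ be equal to $f$ up to $y_j$ and affine with slope $c_j$ afterwards. Put $f_0=0$, $c_0=0$, $y_0=-\infty$, and
\[
L_j=\big\{(x,\zeta,z,w)\ \big|\ y\geq y_j,\ (x,z,w)=E_{f_j}(y)\big\},\qquad 0\le j\le N .
\]
Then $q\in L_N$, and for $j\geq1$ the edge $L_j\cap\{y=y_j\}$ is contained in $L_{j-1}$. Each $L_j$ is an integral manifold of the commuting fields $c_jX_1+X_2,X_3,\dots,X_m$.

We claim that
\begin{equation}\label{inside}
|w|\le4\kappa\mu\quad\text{and}\quad P\le-\mu/2\qquad\text{on }L_j\cap\{\mu\le1\}.
\end{equation}
On this set $y\le1$ and $|p|\le\sqrt2$. If $y\le\beta/2$, then $x$, $z$ and $w$ vanish. If $y>\beta/2$, then $|f_j|\le\lambda y$ on $[0,y]$, so $|x|,|z|\le\lambda y$ and $|w|\le2\lambda y^3$. At such a point we have $\lambda\le2\kappa y$ and $y^4\le\mu$ in case A, and $\lambda\le\kappa\mu$ in case B. So in all cases $x^2,z^2\le4\kappa^2\mu$ and $|w|\le4\kappa\mu$. Since $\mu(2-\mu)\geq\mu$, we get
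\[
P\le\big(4\Lambda^2\kappa^2+20\kappa^2+4\sqrt2\,\kappa-1\big)\mu\le-\mu/2 .
\]

Let $\nu_j$ be the orthogonal projection of $\R^m$ onto the hyperplane orthogonal to $(1,-c_j,0,\dots,0)$. Under this constant control a path in $L_j$ remains in $L_j$ until $y=y_j$. We start with $\nu_N$, and we switch from $\nu_j$ to $\nu_{j-1}$ when $y$ first reaches $y_j$. There are at most $N$ switches. Let $S$ be the minimum of $T$ and the first time at which $\mu=1$. By \eqref{inside}, $\xi(S)\in K$, and $P(\xi(S))\le-1/2$ if $S<T$.

On $\{S<T\}$ we continue by Lemma \ref{park}, with $\delta=1/4$ and $\varphi=\chi\circ P$. Here $\chi$ is smooth and nondecreasing, equal to the identity on $(-\infty,1]$ and constant on $[2,\infty)$. If $T\le t_1:=1/(4C_\varphi)$, we obtain $\varphi(\xi(T))\le0$, that is, $\xi(T)\in K$.
\end{proof}

\subsection{The interior of $K$ is out of reach.}
We now prove the following lower bound.

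\begin{prop}\label{miss}
There are $\Lambda_0\geq1$ and $t_2\in(0,1/2]$ with the following property. Let $\Lambda\geq\Lambda_0$ and $0<T\le t_2$, and let $q$ satisfy $\rho\le\sqrt T$ and $|w|\le5T^2$. Then every controlled path from $q$ satisfies
\[
\esssup P(\xi(T))\geq0 .
\]
\end{prop}

In the next three lemmas we fix $T\le1/2$ and a controlled path with $\xi(T)\in K$ almost surely. Constants depend neither on $\Lambda$, nor on $T$, nor on the path. We take $\Lambda$ so large that $|x|\le1$ on $K$, and we will enlarge it finitely many times. We write $\dE_s=\dE[\,\cdot\,|\cF_s]$ and
\[
\rho(s)=\dist(\zeta(s),\cC),\qquad H(s)=\big(\dE_s\,x(T)^2\big)^{1/2}.
\]
Since $x$ is a martingale, we have $|x|\le1$ on $[0,T]$ and
\begin{equation}\label{doob}
\dE_s\sup_{[s,T]}x^2\le4H(s)^2,\qquad \dE_s\big[\langle x\rangle(T)-\langle x\rangle(s)\big]\le H(s)^2 .
\end{equation}

\begin{lemma}[Thickness]\label{thick}
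For $0\le s\le s+h\le T$,
\begin{equation}\label{dw}
\dE_s|w(s+h)-w(s)|\le C\sqrt h\,H(s)\big(H(s)+\rho(s)+\sqrt h\,\big).
\end{equation}
If $\Lambda$ is large and $T-s\le\tau\le1$, then on the event $\{\rho(s)\le2\sqrt\tau,\ |w(s)|\le6\tau^2\}$
\begin{equation}\label{H}
H(s)\le C_0\,\tau/\Lambda,\qquad \dE_s|P(\xi(T))|\le C\tau^2 .
\end{equation}
\end{lemma}

\begin{proof}
In It\^o form, $dw_1=x^2\,dy+x\,d\langle x,y\rangle$, and
\[
dw_2=\begin{cases}
xy\,dy+\frac12y\,d\langle x,y\rangle+\frac12x\,d\langle y\rangle&\text{in case A},\\[2pt]
x^3\,dy+\frac32x^2\,d\langle x,y\rangle&\text{in case B}.
\end{cases}
\]
Let $\Delta$ denote increments over $[s,s+h]$, and let $x^*,y^*$ be the maxima of $|x|,|y|$ on this interval. We have $\Delta\langle y\rangle\le2h$. By the Kunita--Watanabe inequality, the total variation of $\langle x,y\rangle$ on the interval is at most $(2h\Delta\langle x\rangle)^{1/2}$. The Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities and \eqref{doob} give
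\[
\dE_s|\Delta w_1|\le C\sqrt h\ \dE_s\Big[(x^*)^2+x^*\sqrt{\Delta\langle x\rangle}\,\Big]\le C\sqrt h\,H(s)^2 .
\]
In case B the same bound holds for $w_2$, because $|x|\le1$. In case A we have $|y(s)|\le\rho(s)$, hence $\dE_s(y^*)^2\le C(\rho(s)^2+h)$, and
\[
\dE_s|\Delta w_2|\le C\sqrt h\ \dE_s\Big[x^*y^*+y^*\sqrt{\Delta\langle x\rangle}+\sqrt h\,x^*\Big]
\le C\sqrt h\,H(s)\big(\rho(s)+\sqrt h\,\big).
\]
This proves \eqref{dw}.

On the given event, \eqref{dw} with $h=T-s$ yields $\dE_s|w(T)|\le C(\tau^2+H(s)^2)$. Also $\dE_s\rho(T)^4\le C\tau^2$, because the quadratic variation of $\zeta$ grows at a bounded rate. By \eqref{thin},
\[
\Lambda^2H(s)^2+\dE_s|P(\xi(T))|\le C\big(\tau^2+H(s)^2\big).
\]
For large $\Lambda$ the last term is absorbed on the left, which gives \eqref{H}.
\end{proof}

A control can suppress only one direction. If it keeps $x$ small, then $\zeta$ is close to a Brownian motion, and so it can move in any direction.

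\begin{lemma}[One step]\label{step}
There are $\varepsilon\in(0,1)$ and $C_1>0$ with the following property. Let $r>0$ and $s+r^2\le T$, and let $v\in\R^{m-1}$ be $\cF_s$-measurable. On the event $\{H(s)\le\varepsilon r,\ |v|\le2r\}$, the inequalities
\[
|\zeta(s+r^2)-\zeta(s)-v|\le r,\qquad |w(s+r^2)-w(s)|\le C_1\,rH(s)\big(\rho(s)+r\big)
\]
hold together with positive conditional probability given $\cF_s$.
\end{lemma}

\begin{proof}
Let $\Pi=\diag(0,1,\dots,1)$. Since $\nu\geq\nu^2$ and $\tr\nu^2=m-1$,
\[
\tr(\nu-\Pi)^2=2(m-1)-2\tr(\nu\Pi)\le2(m-1)-2\tr(\nu^2\Pi)=2(\nu^2)_{11}=\frac{d\langle x\rangle}{ds}.
\]
Let $B'=(B^2,\dots,B^m)$, and let $\Delta$ denote increments over $[s,s+r^2]$. By It\^o's isometry and \eqref{doob}, on the given event
\[
\dE_s|\Delta\zeta-\sqrt2\,\Delta B'|^2\le2H(s)^2\le2\varepsilon^2r^2 .
\]
By Brownian scaling there is $\gamma>0$, depending only on $m$, such that $|\sqrt2\Delta B'-v|\le r/2$ has conditional probability at least $3\gamma$. Choose $\varepsilon$ with $8\varepsilon^2\le\gamma$. Then $|\Delta\zeta-\sqrt2\Delta B'|>r/2$ has conditional probability at most $\gamma$. By \eqref{dw}, the bound $H(s)\le r$ and Markov's inequality, the estimate for $\Delta w$ fails with conditional probability at most $\gamma$ if $C_1$ is large. So both inequalities hold with conditional probability at least $\gamma$.
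\end{proof}

Chaining these steps, we can move $\zeta$ to any point of $\cC$ with little change in $w$.

\begin{lemma}[Travelling along $\cC$]\label{trip}
Let $\Lambda$ be large, let $0<\tau\le T$ and $s=T-\tau$, and let $\sigma\in\{\tau/2,\tau\}$. Let $A\in\cF_s$ be an event of positive probability on which $\rho(s)\le\sqrt\tau$ and $|w(s)|\le5\tau^2$. Let $e\in\cC$ be $\cF_s$-measurable. Then, on a subset of $A$ of positive probability,
\[
|\zeta(s+\sigma)-e|\le\tau,\qquad |w(s+\sigma)-w(s)|\le\tau^2/4 .
\]
\end{lemma}

\begin{proof}
Put $\ell=1+2\pi$, $N=\lceil\ell^2/\sigma\rceil$, $r=\sqrt{\sigma/N}$ and $s_k=s+kr^2$. Then
\[
s_N=s+\sigma,\qquad Nr\geq\ell,\qquad \tau/(3\ell)\le r\le\tau .
\]
On $A$ consider the curve which goes straight from $\zeta(s)$ to the nearest point of $\cC$, follows $\cC$ to $e$, and then stays at $e$. Its length is at most $\ell$. Run it at unit speed, and let $e_k$ be its position at time $kr$. These points are $\cF_s$-measurable, and
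\[
e_0=\zeta(s),\qquad e_N=e,\qquad |e_{k+1}-e_k|\le r,\qquad \dist(e_k,\cC)\le(\sqrt\tau-kr)_+ .
\]
Let $\bar H=C_0\tau/\Lambda$ and $d_k=C_1r\bar H\big(2r+(\sqrt\tau-kr)_+\big)$. We require $\Lambda\geq3\ell C_0/\varepsilon$ and $\Lambda\geq16C_0C_1$. Then $\bar H\le\varepsilon r$ and
\begin{equation}\label{sum}
\sum_{k=0}^{N-1}d_k\le C_1\bar H\big(2\sigma+r\sqrt\tau+\tau/2\big)\le4C_1\bar H\tau\le\tau^2/4 .
\end{equation}
Define $A_0=A$ and
\[
A_{k+1}=A_k\cap\big\{|\zeta(s_{k+1})-e_{k+1}|\le r,\ \ |w(s_{k+1})-w(s_k)|\le d_k\big\}\in\cF_{s_{k+1}} .
\]
On $A_k$ we have $\rho(s_k)\le r+(\sqrt\tau-kr)_+\le2\sqrt\tau$, and $|w(s_k)|\le6\tau^2$ by \eqref{sum}. Hence $H(s_k)\le\bar H\le\varepsilon r$ by \eqref{H}. Also $v=e_{k+1}-\zeta(s_k)$ satisfies $|v|\le2r$ there. By Lemma \ref{step}, if $A_k$ has positive probability, then so has $A_{k+1}$. The event $A_N$ has the required properties.
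\end{proof}

\begin{proof}[Proof of Proposition \ref{miss}]
Let $\Lambda_0$ be large enough for the preceding lemmas. Suppose that $P(\xi(T))\le-\eta$ almost surely, for some $\eta>0$. In particular $\xi(T)\in K$. Put $\tau_k=2^{-k}T$ and
\[
G_k=\big\{\rho(T-\tau_k)\le\sqrt{\tau_k},\ \ |w(T-\tau_k)|\le5\tau_k^2\big\}.
\]
We show by induction that every $G_k$ has positive probability. This holds for $G_0$ by assumption. Suppose that it holds for $G_k$, and write $\tau=\tau_k$ and $s=T-\tau$.

We first claim that $|w(s)|<\tau^2$ almost surely on $G_k$. Otherwise we apply Lemma \ref{trip} with $A=G_k\cap\{|w(s)|\geq\tau^2\}$ and $\sigma=\tau$. We choose $e\in\cC$ with $p(e)=-w(s)/|w(s)|$, which is possible because $p(\cC)$ is the unit circle. With positive probability we obtain
\[
\begin{aligned}
\langle p(\zeta(T)),w(T)\rangle+2\mu(\zeta(T))
&\le\langle p(e),w(s)\rangle+|w(T)-w(s)|+\tau|w(T)|+C\tau^4\\
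&\le-\tfrac34\tau^2+6\tau^3+C\tau^4 .
\end{aligned}
\]
If $t_2$ is small this is negative, which contradicts \eqref{thin}. The claim follows.

Now apply Lemma \ref{trip} with $A=G_k$, $\sigma=\tau/2$ and any $e\in\cC$. With positive probability, at time $T-\tau_{k+1}$ we have
\[
\rho\le\tau\le\sqrt{\tau_{k+1}},\qquad |w|\le\tfrac54\tau^2=5\tau_{k+1}^2 .
\]
This completes the induction.

On $G_k$, the second estimate in \eqref{H} gives $\eta\le\dE_{T-\tau_k}|P(\xi(T))|\le C\tau_k^2$. This is false for large $k$.
\end{proof}

\section{Instant fattening of the generalized evolution.}
We can now prove the main result.

\begin{teo}\label{main}
Let $\G$ be the Carnot group of case A (dimension seven, step three) or of case B (dimension five, rank two, step four). Let $\Lambda\geq\Lambda_0$, with $\Lambda_0$ as in Proposition \ref{miss}, and let $\Sigma=\{P=0\}$, with $P$ given by \eqref{P}. Then $\Sigma$ is a $C^\infty$ embedded hypersurface homeomorphic to a sphere, and in case A it is algebraic.

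There is $t_0>0$ such that, for every defining function $g$ of $K=\{P\le0\}$ and every $0<t\le t_0$, the generalized evolution $\Gamma(t)$ in \eqref{value} contains the nonempty open set
\[
\Omega_t=\Omega\cap\{\rho<\sqrt t\},
\]
where $\Omega$ is defined in \eqref{Omega}. In case A the Lebesgue measure of $\Omega_t$ is at least $ct^8$, with $c>0$ independent of $t$.
\end{teo}

\begin{proof}
The statements on $\Sigma$ follow from Lemma \ref{sphere}, since in case A the function $P$ is a polynomial. The set $\Omega_t$ is open. It is nonempty, because we may take $y>0$ small and, in case A, $|a|=1$.

Let $t_0\le\min(t_1,t_2)$ be so small that $\mu\le25\rho^4$ on $\{\rho\le\sqrt{t_0}\}$. This is possible in case A because $\mu\le(1+|a|)^4\rho^4$, and in case B because $\mu$ vanishes to infinite order on $\cC$. Let $t\le t_0$ and $q\in\Omega_t$.

By Proposition \ref{reach}, some path from $q$ ends in $K=\{g\le0\}$ almost surely. So $u(t,q)\le0$.

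Suppose that $u(t,q)<0$. Then some path from $q$ ends almost surely in $\{g\le-\delta\}$, for some $\delta>0$. This is a compact subset of $\{P<0\}$, so $\esssup P(\xi(t))<0$. But at $q$ we have $\rho<\sqrt t$ and $|w|\le4\kappa\mu\le5t^2$. This contradicts Proposition \ref{miss}. Hence $u(t,q)=0$.

In case A we have $\det D_y=\kappa^5y^{14}$. Integrating over $0<y<\sqrt t/2$ and $\big||a|-1\big|<\sqrt t/2$, we find $|\Omega_t|\geq c\,t^{15/2}\,t^{1/2}$.
\end{proof}

\begin{rem}[Size of the fat set]
We do not claim that the exponent $8$ is optimal. If $g$ is smooth and $0$ is a regular value of $g$, Corollary \ref{cont} gives $\Gamma(t)\subset\{|g|\le C_gt\}$, so $|\Gamma(t)|\le Ct$ for small $t$.
\end{rem}

\begin{rem}[Other solutions]
By Corollary \ref{cont}, $\Gamma(t)$ is the zero set of a continuous viscosity solution of \eqref{LS}. Thus it is a generalized evolution also in the sense of \cite[Definition 3.2]{DDR}. Any uniqueness theorem covering this solution would make it the only one.
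\end{rem}

\begin{rem}[Step two]
The proof uses two coordinates $w_1,w_2$ of degree at least three. Two are needed so that $p$ can turn without vanishing, and their degree is what makes the errors in \eqref{sum} small. We do not know whether a smooth closed hypersurface can fatten instantly in a group of step two.
\end{rem}

\section{Appendix.}
\begin{proof}[Proof of Proposition \ref{regular}]
Choose $\delta>0$ such that $U=\{|g|\le\delta\}$ is compact and $\cX g\ne0$ on $U$. We multiply the right-hand side of \eqref{LS} by a smooth cut-off function of $(q,Du)$. We take it nonnegative, compactly supported in $\{\cX u\neq0\}$, and equal to $1$ near $\{(q,Dg(q))\,|\,q\in U\}$. This gives a problem
\begin{equation}\label{cut}
\varphi_t=\tr\big(A(q,D\varphi)D^2\varphi\big)+b(q,D\varphi),\qquad\varphi(0,\cdot)=g,
\end{equation}
where $A\geq0$ and $b$ are smooth and compactly supported. We regard it as posed on a large flat torus.

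We first show that \eqref{cut} has a smooth solution for a short time. Add $\varepsilon\Delta\varphi$ to the right-hand side. The resulting uniformly parabolic problem has a smooth solution for as long as its $C^3$ norm stays bounded. Write $\bar A=A(q,D\varphi)$, and let $c$ be the derivative of the right-hand side of \eqref{cut} with respect to $D\varphi$. Put
\[
L=\partial_t-\tr\big((\bar A+\varepsilon I)D^2\big)-\langle c,D\rangle .
\]
For $k\geq3$ and $|\alpha|\le k$, differentiation gives
\[
L\,\partial^\alpha\varphi=\sum_j\alpha_j\tr\big(\partial_j\bar A\ D^2\partial^{\alpha-1_j}\varphi\big)+R_\alpha ,
\]
where $1_j$ is the $j$-th unit multi-index. The remainder $R_\alpha$ is a smooth function of $q$ and of the derivatives of $\varphi$ of order at most $k$. For $k\geq4$ it is affine in those of order $k$.

Oleinik's inequality (\cite[Lemma 3.2.3]{SV}) states that a $C^2$ field $\bar A$ of nonnegative symmetric matrices satisfies
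\[
\big(\tr(\partial_j\bar A\,S)\big)^2\le C(n)\,\|D^2\bar A\|_\infty\tr(S\bar AS)
\]
for every symmetric matrix $S$. Let $J_k=\sum_{|\alpha|\le k}(\partial^\alpha\varphi)^2$. In $LJ_k$, the terms containing $\partial_j\bar A$ can then be absorbed by $-2\sum_\alpha\langle\bar AD\partial^\alpha\varphi,D\partial^\alpha\varphi\rangle$. We get
\[
LJ_k\le C_k\|D^2\bar A\|_\infty\,J_k+2\sum_{|\alpha|\le k}R_\alpha\,\partial^\alpha\varphi .
\]
For $k=3$ the right-hand side is bounded by a continuous function of $\max J_3$. By the maximum principle, $J_3$ is bounded on some time interval, and neither the interval nor the bound depends on $\varepsilon$. For $k\geq4$ we find $LJ_k\le C_k(1+J_k)$ on the same interval, by induction on $k$. Letting $\varepsilon\to0$ along a subsequence gives a smooth solution $\varphi$ of \eqref{cut}.

Choose $t_*>0$ so small that, for $t\le t_*$, the function $\varphi$ solves \eqref{LS} on $U$ with $\cX\varphi\ne0$, and both $|\varphi-g|$ and $|u-g|$ are less than $\delta/4$. We claim that $u=\varphi$ wherever $|\varphi|<\delta/2$ and $t<t_*$.

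Let $-\delta/2<l'<l<\delta/2$. Take a smooth nondecreasing function $F$ equal to $\min g$ on $(-\infty,l']$ and to $l'$ on $[l,\infty)$. Then $F(\varphi)\le u$ at $t=0$ and on $\partial U$. Suppose that this inequality fails somewhere in $[0,t_*)\times U$. Then, for small $\eta>0$ and $\psi=F(\varphi)-\eta/(t_*-t)$, the function $u-\psi$ has an interior minimum.

If $F'(\varphi)>0$ at this minimum, then $\cX\psi\ne0$ and $\psi$ is a strict classical subsolution there. If $F'(\varphi)=0$, then also $F''(\varphi)=0$, so the first and second space derivatives of $\psi$ vanish while $\psi_t<0$. Both cases contradict the supersolution property of $u$. Hence $u\geq l'$ where $\varphi=l$, and letting $l'\uparrow l$ gives $u\geq\varphi$ there. The opposite inequality follows in the same way from the subsolution property.

Finally, $u=0$ implies $|g|<\delta/4$ and hence $|\varphi|<\delta/2$. So $\Gamma(t)=\{q\in U\,|\,\varphi(t,q)=0\}$ for $t<t_*$, which proves the proposition.
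\end{proof}

\end{document}
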